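# Sparse Quantile Regression without a Density Lower Bound: A Statistical-Query Threshold for Conditional Coverage at Sparsity $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional coverage of a fitted quantile when only $k$ of $d$ covariates matter and the conditional density has no lower bound. The true quantile function is bounded in $L_2$. It is either additive with polynomial components of fixed degree under a uniform design, or linear under a centered, well-conditioned log-concave design. The conditional density is at most $B$, and $B$ and $d$ are at most polynomial in the sample size $n$. No moments are assumed. For each fixed $\eta>0$, we give a polynomial-time estimator whose mean absolute conditional coverage error is at most $n^\eta$ times
$$\min\{\sqrt{k/n}+k^2/n,\ (Bk/n)^{1/3},\ (k/n)^{1/4}\}.$$
Under the uniform design, this is minimax up to the factor $n^\eta$ when $k\le n^{1/3}$. For larger $k$ and $d\ge k^2$, we prove a matching lower bound for statistical-query estimators, although exhaustive search still attains $\sqrt{k\log n/n}$. The lower bound also yields a gap for sparse additive trend filtering classes of every order $r\ge2$.

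**Keywords:** additive quantile regression, conditional coverage, sparsity, statistical queries.

## 1 INTRODUCTION

Quantile regression is a standard way to build prediction intervals from heteroscedastic or heavy-tailed data. Such an interval should have its nominal coverage at most values of the covariates. Without a model, this cannot be guaranteed in any useful way (Barber et al., 2021).

Additive models are a natural choice. Zhang, Ritscher and Madrid Padilla (2023) introduced quantile additive trend filtering, building on Sadhanala and Tibshirani (2019). They proved error bounds without moment conditions and assessed the method on real data by its coverage. They left sparse, high-dimensional models for future work.

Their theory requires the conditional distribution function to grow at least linearly near the quantile, uniformly in the covariates. This density lower bound is also standard in sparse quantile regression (Belloni and Chernozhukov, 2011; Kato, 2011). It serves to locate the quantile. For coverage its role is less clear, since a misplaced quantile changes coverage very little where the density is small.

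We ask what is lost when the condition is dropped in a sparse model. Statistically, almost nothing is lost. Computationally, the answer changes at sparsity $n^{1/3}$.

### 1.1 Summary of Contributions

We consider sparse additive polynomials under a uniform design, and sparse linear functions under a log-concave design. The signal is bounded in $L_2$. The dimension and the density upper bound $B$ are at most polynomial in $n$.

The best polynomial-time guarantee we know of in this setting follows from the excess check risk. Up to logarithms it is $\sqrt B\,(k/n)^{1/4}$. Theorem 3.1 replaces it by the rate in the abstract. For $k\le n^{1/3}$, this doubles the exponent and removes the dependence on $B$, at the cost of a factor $n^\eta$.

Theorem 3.3 shows that every other term of that rate is necessary for statistical-query estimators, under the uniform design with $d\ge k^2$. Our estimator can be implemented with statistical queries. The two theorems therefore determine the optimal exponent in that model for $k\ge n^{1/3}$, with no unproved hypothesis. We also prove a low-degree lower bound for a related testing problem. Hardness for all polynomial-time estimators is conditional on the hardness of that problem.

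Corollary 3.4 transfers the lower bound to components whose derivatives have bounded variation. Our upper bound does not cover those larger classes. Related work is reviewed in Appendix G.

## 2 SPARSE ADDITIVE QUANTILE MODELS

### 2.1 Notations

Superscripts index observations, and the subscript $j$ indexes covariates. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. The map $H_s$ keeps the $s$ entries of a vector that are largest in absolute value and sets the rest to zero.

Fix a level $\tau\in(0,1)$, a degree $q\ge1$ and a constant $A\ge1$. Put $\tau_*=\min\{\tau,1-\tau\}$. Positive constants $c,C$ depend only on $\tau,q,A,\eta$, and also on $r$ in Corollary 3.4. Statements are for sufficiently large $n$, and $o(1)$ terms are uniform in all other parameters.

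### 2.2 Model and Data Description

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The design is of one of two types.

- **(U)** $X$ is uniform on $[0,1]^d$. The vector $\phi=(\phi_1,\dots,\phi_q)$ consists of the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,q$.
- **(L)** $X$ has an unknown centered log-concave law whose covariance has eigenvalues in $[1/A,A]$. Here $q=1$ and $\phi(x)=x$.

The components in (U) are those left unpenalized by trend filtering with $r=q+1$. Design (L) includes correlated Gaussian covariates.

Let $\Phi(x)=(1,\phi(x_1),\dots,\phi(x_d))\in\mathbb R^p$, where $p=qd+1$, and put $f_\theta=\langle\theta,\Phi\rangle$. A vector $\theta$ consists of an intercept and $d$ blocks. We take $d\le n^A$, $1\le B\le n^A$ and $1\le k\le\min\{n,d\}$.

**Assumption 2.1.** The conditional distribution function $F(\cdot\mid x)$ of $Y$ has a density bounded above by $B$. There is a vector $\theta^*$, with at most $k$ nonzero blocks and $\|\theta^*\|\le1$, such that $F(f_{\theta^*}(x)\mid x)=\tau$ for almost every $x$.

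The conditional law may otherwise depend on all $d$ covariates in any way. A larger bound on $\|\theta^*\|$ can be absorbed into $B$ by rescaling $Y$.

### 2.3 Coverage Error

For a measurable function $f$, define
$$b_f(x)=F(f(x)\mid x)-\tau,\qquad \mathrm{CE}(f)=\mathbb E|b_f(X)|.$$
Thus $\mathrm{CE}(f)$ is the probability that a new response falls between $f(X)$ and $f_{\theta^*}(X)$. For an interval formed from two fitted quantiles, the mean absolute error of its conditional coverage is at most the sum of their two errors. This remains true if crossing endpoints are swapped.

### 2.4 Statistical Queries

A statistical-query (SQ) estimator accesses the distribution through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It adaptively submits functions $\varphi(x,y)\in[0,1]$. If $\mu=\mathbb E\varphi(X,Y)$, the oracle may return any number within
$$\max\{1/n,\ \sqrt{\mu(1-\mu)/n}\}$$
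of $\mu$. This is the accuracy of an average of $n$ observations. The estimator may be randomized and may output any measurable function.

## 3 MAIN RESULTS

Define
$$R=\min\left\{\sqrt{\frac kn}+\frac{k^2}{n},\ \left(\frac{Bk}{n}\right)^{1/3},\ \left(\frac kn\right)^{1/4}\right\}.$$
Note that $\sqrt{k/n}\le R\le1$.

### 3.1 Results for the Polynomial-Time Estimator

**Theorem 3.1.** *Fix $\eta\in(0,1)$. Under design (U) or (L) and Assumption 2.1, the estimator of Section 4 runs in time $n^C$ and satisfies*
$$\mathrm{CE}(\widehat f)\le n^\eta R$$
*with probability $1-o(1)$. It does not need to know $k$ or $B$. The same bound is attained by an SQ estimator that makes $n^C$ queries.*

The next result gives the benchmark when computation is unrestricted. Its proof uses standard arguments.

**Proposition 3.2.** *Under the same assumptions, exhaustive search attains $\mathrm{CE}(\widehat f)\le C\sqrt{k\log n/n}$ with probability $1-o(1)$. Under (U), every estimator has $\mathrm{CE}(\widehat f)\ge c\sqrt{k/n}$ with probability at least $c$, for some law satisfying Assumption 2.1.*

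**Remark.** For $k\le n^{1/3}$ we have $R\le2\sqrt{k/n}$. In this range, Theorem 3.1 recovers the exponent that Belloni and Chernozhukov (2011) obtain for estimation under two-sided density bounds.

### 3.2 Lower Bounds for a Growing Sparsity

**Theorem 3.3.** *Fix $\eta\in(0,1/6)$ and consider design (U), with $k\ge n^{1/3}$ and $d\ge k^2$. Put $D=\lceil n^{\eta/3}\rceil$. There are a constant $c_0>0$, a law $P_0$, and laws $P_S$ indexed by the $k$-subsets of $\{1,\dots,d\}$, with the following properties. Each $P_S$ satisfies Assumption 2.1 with a linear quantile function.*

*(a) For every SQ estimator making at most $e^D$ queries, there are a set $S$ and a valid oracle for $P_S$ under which $\mathrm{CE}(\widehat f)>c_0n^{-\eta}R$ with probability $1-o(1)$.*

*(b) Consider testing whether $2n$ observations come from $P_0$, or from $P_S$ for one uniformly chosen $S$. Write $\mathbb E_0,\mathbb E_1$ for the two expectations. If $T$ is a sum of square-integrable functions, each depending on at most $D$ observations, then*
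$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}.$$

*(c) Suppose a polynomial-time estimator has $\mathrm{CE}(\widehat f)\le c_0n^{-\eta}R$ with probability $1-o(1)$ under every $P_S$. Then the problem in (b) has a polynomial-time test with both error probabilities $o(1)$.*

**Remark.** Part (b) covers all polynomials of degree at most $D$. It is evidence, not proof, that the test in (c) does not exist. The regimes of $R$ are as follows.

| | Minimax regime | Intermediate regime | Large sparsity |
|---|---|---|---|
| $B=1$ | $\sqrt{k/n}$ for $k\le n^{1/3}$ | $k^2/n$ up to $k=n^{2/5}$ | $(k/n)^{1/3}$ |
| $B\ge n^{1/4}$ | $\sqrt{k/n}$ for $k\le n^{1/3}$ | $k^2/n$ up to $k=n^{3/7}$ | $(k/n)^{1/4}$ |

The gap therefore occurs even with independent covariates, a signal of norm one and a density bounded by one.

**Corollary 3.4.** *Fix $r\ge2$ and $\eta\in(0,1/6)$. Let $k=\lceil n^{3/7}\rceil$ and $k^2\le d\le n^A$. Consider the uniform design, conditional densities bounded by one, and quantile functions $\sum_{j\in S}f_j(x_j)$ with*
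$$|S|\le k,\qquad \int_0^1f_j=0,\qquad \|f_j\|_\infty\le2,\qquad TV(f_j^{(r-1)})\le1.$$
*Over this class, exhaustive search has coverage error at most $Cn^{-13/70}$. Every SQ estimator making at most $e^D$ queries has worst-case error at least $cn^{-1/7-\eta}$. Both bounds hold with probability $1-o(1)$.*

## 4 ALGORITHM

The estimator refines a list of sparse vectors over a fixed number of scales. Let $\kappa$ be the constant in Lemma B.1, and set
$$\Lambda=n^{\eta/14},\quad L=\lceil14(A+1)/\eta\rceil,\quad m_0=\lceil1/\kappa\rceil,\quad m=\lceil28q/(\kappa\eta)\rceil,\quad s=qk+1.$$
Split the data into $2L+3$ batches of size $N=\lfloor n/(2L+3)\rfloor$. For $|J|\le m_0$, let $\mathcal V_J$ be the span of the intercept and the blocks in $J$. Define
$$\psi_0(z)=\mathbb 1\{z\ge0\}-\tau,\qquad \psi_h(z)=\psi_0(z)(1-e^{-|z|/h})\quad(h>0).$$

**Algorithm 1.** Start with the list $\mathcal L_0=\{0\}$ and an empty pool $\mathcal C$. For $l=0,\dots,L$, put $\delta=\Lambda^{-l}$ and $\Delta=\sqrt{2s}\,\delta$, and take two unused batches. Perform Steps 1–3 for each $\theta\in\mathcal L_l$ and each $h\in\{0,\delta\Lambda^{-7}\}$.

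1. **Local fits.** Let $K=\{\theta+u:\|u\|\le\delta,\ \|u\|_1\le\Delta\}$ and $\nu=1+1/\log(3p)$. On the first batch, compute for $i=1,\dots,N$
$$\theta^{(i)}=\arg\min_{t\in K}\Big\{\sum_{i'<i}\langle v^{i'},t\rangle+\frac{\sqrt N}{\Delta}\|t-\theta\|_\nu^2\Big\},\qquad v^i=\psi_h\big(f_{\theta^{(i)}}(X^i)-Y^i\big)\Phi(X^i).$$
Add every $f_{\theta^{(i)}}$ to $\mathcal C$.

2. **Subspaces.** Assign subspaces to each iterate $t=\theta^{(i)}$. If $h=0$, assign all the $\mathcal V_J$. If $h>0$, compute the average $\widetilde M$ of
$$e^{-|f_t(X)-Y|/h}\,\Phi(X)\Phi(X)^\top$$
over the second batch, and let $\widetilde\alpha$ be its diagonal entry for the intercept. Consider the positive semidefinite matrices whose $m+1$ smallest eigenvalues sum to at least $\widetilde\alpha/(4\Lambda^2)$. Among them, choose $\widehat M$ closest to $\widetilde M$ in $\|\cdot\|_{\max}$. Assign the span of its bottom $m$ eigenvectors. If $p\le m$, assign $\mathbb R^p$ instead.

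3. **Refinement.** For each $t$ and each assigned subspace, take a $\delta/(4\Lambda)$-net of the ball of radius $2\delta$ in that subspace. For each net point $u$, add $H_s(t-u)$ to $\mathcal L_{l+1}$.

Run this procedure for every $k\le\min\{n,d\}$, on the same batches, and merge the pools. On the last batch, return
$$\widehat f\in\arg\min_{f\in\mathcal C}\ \max_{f'\in\mathcal C}\ \frac1N\sum_{i=1}^N\operatorname{sign}\big(f(X^i)-f'(X^i)\big)\,\psi_0\big(f(X^i)-Y^i\big).\tag{1}$$

### 4.1 Computational Complexity

Step 1 solves convex programs. Step 2 does too, because the sum of the $m+1$ smallest eigenvalues is a concave function of the matrix. Every subspace has bounded dimension, so each list element has at most $n^C$ successors. Since $L$ is fixed, the pool size and the running time are at most $n^C$.

We treat the convex programs and eigenvector computations as exact. The proof leaves polynomial slack, so inverse-polynomial accuracy suffices. The exponent $C$ grows as $\eta$ decreases, and the algorithm is not intended for practical use.

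## 5 CONCLUSION

For sparse additive polynomials under a uniform design, a density lower bound is not needed for nearly minimax conditional coverage. Polynomial time suffices up to sparsity $n^{1/3}$. Beyond that point, when $d\ge k^2$, we found the exact exponent available to efficient SQ estimators.

Two questions remain open. One is an efficient upper bound for general sparse trend filtering classes. The other is a reduction from a standard average-case problem to the testing problem of Theorem 3.3.

# Appendix

## A PROOF SKETCH AND ORIGIN OF THE TECHNIQUES

**Step 1.** A local fit $t$, with error $g=t-\theta^*$, makes $\mathbb E|b_{f_t}||f_g|$ small. This controls coverage except where $|f_g|$ is unusually small. Zhang, Shen and Awasthi (2020) use online regret in a similar way for sparse halfspaces, also with shrinking radii and thresholding.

**Step 2.** If coverage is still poor, many responses lie close to the fit, and $f_g$ nearly vanishes at their covariates. A non-negligible part of the design can be that thin in only a bounded number of directions. We estimate these directions and search them. This dichotomy is the main new step. Low-variance directions are used for other purposes by Vempala (2010) and Kelner et al. (2023). Lemma B.1(c) is a block variant of the small-ball bound of Rudelson and Vershynin (2015).

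**Step 3.** Rule (1) selects a good candidate. It is a minimum-distance rule in the sense of Yatracos (1985), with a criterion related to regression depth (Rousseeuw and Hubert, 1999).

**Step 4.** For the lower bound, all the informative observations lie in a thin slab with a sparse normal vector. Finding it resembles sparse PCA with a negative spike, which Buhai et al. (2024) and Kelner et al. (2024) connect to regression with ill-conditioned designs. Here the design is independent, and the noise creates the ill-conditioning. The passage from correlation bounds to Theorem 3.3(a) and (b) follows Feldman et al. (2017) and Brennan et al. (2021).

## B SUPPLEMENTARY LEMMAS FOR THEOREM 3.1

**Lemma B.1 (Design).** *There is $\kappa\in(0,1/2]$, depending only on $q$, such that the following hold under (U) and (L).*

*(a) For all $g$ and $u>0$, $\ \mathbb P(|f_g(X)|>u\|g\|)\le Ce^{-cu}$.*

*(b) If $\rho=\min_{|J|\le m_0}\operatorname{dist}(g,\mathcal V_J)>0$, then $f_g(X)$ has density at most $C/\rho$.*

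*(c) If $\dim\mathcal V=m+1$ and $0<u\le1$, then $\mathbb P(\|\Pi_{\mathcal V}\Phi(X)\|\le u)\le Cu^{\kappa m/q}$.*

*Proof.* In (c), we may replace $\mathcal V$ by an $m$-dimensional subspace of it that is orthogonal to the intercept coordinate.

Consider (L). Linear images of a log-concave vector are log-concave. A standardized log-concave variable has an exponential tail with universal constants. An isotropic log-concave density on $\mathbb R^m$ is bounded by a constant depending only on $m$ (Lovász and Vempala, 2007, Section 5). These facts give all three claims.

Now consider (U). Hoeffding's inequality gives (a). For the other claims, we first show that
$$|\mathbb Ee^{\mathrm i\langle\xi,\phi(X_1)\rangle}|\le(1+\|\xi\|^2)^{-\kappa},\qquad \xi\in\mathbb R^q.\tag{2}$$
Near zero, the left side is $1-\|\xi\|^2/2+o(\|\xi\|^2)$. It is at most $C\|\xi\|^{-1/q}$ by the van der Corput bound for polynomial phases (Stein and Wainger, 2001, Proposition 2.1). It is continuous, and it is less than one for $\xi\ne0$ because a nonconstant polynomial of $X_1$ has no atoms. Compactness gives (2) for small enough $\kappa$.

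For (b), sort the blocks of $g$ by decreasing norm. Then $\rho^2$ is the sum of the squared norms after the first $m_0$ blocks. Group the blocks by rank modulo $m_0$. Each group has total squared norm at least $\rho^2/m_0$. By (2), the characteristic function of $f_g(X)$ at $u$ has modulus at most
$$(1+u^2\rho^2/m_0)^{-\kappa m_0}\le(1+u^2\rho^2/m_0)^{-1}.$$
Fourier inversion proves (b).

For (c), let the columns of $U\in\mathbb R^{qd\times m}$ be an orthonormal basis of the subspace. Let $U_j$ be its blocks of rows, and put $Q_j=U_j^\top U_j$. Then $\sum_jQ_j=I_m$ and $\operatorname{tr}Q_j\le q$.

Take $\xi\sim N(0,I_m)$ and independent Gamma variables $\Gamma_j$ with shape $\kappa$ and scale one, so that $\mathbb Ee^{-x\Gamma_j}=(1+x)^{-\kappa}$. Put $W_j=1+2\Gamma_j/u^2$. By (2),
$$\mathbb Ee^{-\|\Pi_{\mathcal V}\Phi\|^2/(2u^2)}\le\mathbb E\prod_j(1+\|U_j\xi\|^2/u^2)^{-\kappa}=\mathbb E\det\Big(\sum_jW_jQ_j\Big)^{-1/2}.$$
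If $e$ is a unit eigenvector of this matrix, its eigenvalue is a weighted mean of the $W_j$, with weights $e^\top Q_je$. Apply the arithmetic–geometric mean inequality and multiply over an eigenbasis. This shows that the determinant is at least $\prod_jW_j^{\operatorname{tr}Q_j}$. By independence and Jensen's inequality, the last expectation is at most
$$(\mathbb EW_1^{-q/2})^{m/q}\le\big(u^\kappa\,\mathbb E(2\Gamma_1)^{-\kappa/2}\big)^{m/q}\le Cu^{\kappa m/q}.$$
Markov's inequality proves (c). ∎

By (a), with probability $1-o(1)$ all observations satisfy $\|\Phi(X^i)\|_\infty\le\log^2n$. Truncating at this level changes any expectation of a bounded function times at most two features by less than any power of $1/n$.

**Lemma B.2 (Selection).** *If the finite set $\mathcal C$ is independent of the last batch, then with probability at least $1-2/n$, rule (1) satisfies*
$$\mathrm{CE}(\widehat f)\le3\min_{f\in\mathcal C}\mathrm{CE}(f)+C\sqrt{\log(n|\mathcal C|)/N}.$$

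*Proof.* The average in (1) has mean $T(f,f')=\mathbb E[\operatorname{sign}(f-f')b_f]$. By monotonicity of $F$, we have $\operatorname{sign}(f-f')(b_f-b_{f'})=|b_f-b_{f'}|$. Hence
$$\mathrm{CE}(f)-2\,\mathrm{CE}(f')\le T(f,f')\le\mathrm{CE}(f).$$
By Hoeffding's inequality, with the stated probability all the averages are within $\beta=C\sqrt{\log(n|\mathcal C|)/N}$ of their means. If $f^\circ$ is the best candidate, then
$$\mathrm{CE}(\widehat f)-2\,\mathrm{CE}(f^\circ)\le T(\widehat f,f^\circ)\le\max_{f'}T(f^\circ,f')+2\beta\le\mathrm{CE}(f^\circ)+2\beta.\qquad∎$$

For a vector $t$, put $g=t-\theta^*$ and
$$G_h(t)=\mathbb E\big[\psi_h(f_t(X)-Y)f_g(X)\big].$$
Call $\theta\in\mathcal L_l$ *good* if $\|\theta-\theta^*\|\le\delta=\Lambda^{-l}$. Put $\epsilon_0=\Lambda\sqrt{k/n}$. From now on we consider the run that uses the true $k$.

**Lemma B.3 (Local fit).** *Condition on the earlier batches, and fix a good $\theta$ and a value of $h$. With probability $1-o(1)$, some iterate $t$ of Step 1 satisfies*
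$$G_h(t)\le\delta\epsilon_0,\qquad\|g\|\le2\delta,\qquad\|g\|_1\le2\Delta.\tag{3}$$

*Proof.* The vector $\theta-\theta^*$ is $2s$-sparse, so $\theta^*\in K$. This gives the last two bounds for every iterate.

We use the following regret bound (Shalev-Shwartz, 2012, Theorem 2.11). For a $\sigma$-strongly convex regularizer, follow-the-regularized-leader with linear losses $v^i$ has regret at most the range of the regularizer plus $\sigma^{-1}\sum_i\|v^i\|_*^2$. The function $\|\cdot\|_\nu^2$ is $2(\nu-1)$-strongly convex for $\|\cdot\|_\nu$, and the dual norm is at most $e\|\cdot\|_\infty$. So, with probability $1-o(1)$,
$$\frac1N\sum_i\langle v^i,\theta^{(i)}-\theta^*\rangle\le C\Delta N^{-1/2}\log^5n\le\delta\epsilon_0/2.$$
Given the past, the $i$th summand has mean $G_h(\theta^{(i)})$ and variance at most $C\delta^2$. By Chebyshev's inequality, the average of the $G_h(\theta^{(i)})$ exceeds the left side by more than $\delta\epsilon_0/2$ with probability at most $C/\Lambda^2$. Some iterate is no worse than the average. ∎

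**Lemma B.4 (Small residuals).** *For $h>0$, put $\omega=e^{-|f_t(X)-Y|/h}$ and $\alpha=\mathbb E\omega$. Let*
$$\Xi=\tau_*^{-1}\big\{G_h(t)+2h\Lambda(\alpha+e^{-\Lambda})\big\}.$$
*Then $\mathbb E[\omega|f_g|]\le\Xi$ and $\mathrm{CE}(f_t)\le\Xi/h+e\alpha$.*

*Proof.* Put $z=f_t(X)-Y$ and $z^*=f_{\theta^*}(X)-Y$, so that $z=z^*+f_g$. Let $I=\mathbb 1\{\psi_0(z)\ne\psi_0(z^*)\}$. Then $\mathbb EI=\mathrm{CE}(f_t)$. Since $\mathbb E[\psi_0(z^*)\mid X]=0$,
$$G_h(t)=\mathbb EW,\qquad W=I|f_g|-\omega\psi_0(z)f_g.$$
There are three cases.

- If $I=1$, then $W\ge\tau_*|f_g|$.
- If $I=0$ and $\psi_0(z)f_g\le0$, then $W\ge\tau_*\omega|f_g|$.
- If $I=0$ and $\psi_0(z)f_g>0$, then $z^*$ and $f_g$ do not have opposite signs, so $|f_g|\le|z|$. Here $W\ge-\omega|f_g|$. Splitting at $|z|=h\Lambda$ gives $\omega|f_g|\le|z|e^{-|z|/h}\le h\Lambda(\omega+e^{-\Lambda})$.

In every case,
$$\tau_*\max\{I,\omega\}|f_g|\le W+2h\Lambda(\omega+e^{-\Lambda}).$$
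Thus both $\mathbb E[\omega|f_g|]$ and $\mathbb E[I|f_g|]$ are at most $\Xi$. If $I=1$ and $|f_g|\le h$, then $|z|\le h$ and $\omega\ge1/e$. Therefore $I\le I|f_g|/h+e\omega$, which gives the second claim. ∎

**Lemma B.5 (Dichotomy).** *Suppose that $t$ satisfies (3) and is chosen independently of the second batch.*

*(a) If $h=0$, then either $\mathrm{CE}(f_t)\le C\Lambda\min\{(Bk/n)^{1/3},(k/n)^{1/4}\}$, or $g$ is within $\delta/(4\Lambda)$ of an assigned subspace.*

*(b) If $h=\delta\Lambda^{-7}$, then either $\mathrm{CE}(f_t)\le C\Lambda^{13}(\sqrt{k/n}+k^2/n)$, or, with probability $1-o(1)$, $g$ is within $\delta/(4\Lambda)$ of the assigned subspace.*

*Proof.* (a) Suppose the second alternative fails. By Lemma B.1(b), $f_g(X)$ has density at most $C\Lambda/\delta$. We also have $G_0(t)=\mathbb E|b_{f_t}||f_g|$ and $|b_{f_t}|\le\min\{1,B|f_g|\}$. Split at $|f_g|=\delta u$ and use $\delta\le1$. For every $u>0$,
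$$\mathrm{CE}(f_t)\le\epsilon_0/u+C\Lambda u\min\{1,Bu\}.$$
The choices $u=B^{-1/3}(k/n)^{1/6}$ and $u=(k/n)^{1/4}$ give the two bounds.

(b) Put $\alpha_*=\Lambda^{12}(\sqrt{k/n}+k^2/n)$. If $\alpha\le\alpha_*$, Lemma B.4 gives
$$\mathrm{CE}(f_t)\le C(\Lambda^7\epsilon_0+\Lambda\alpha_*+\Lambda e^{-\Lambda})\le C\Lambda\alpha_*.$$
This is the first alternative. Now assume $\alpha>\alpha_*$. We may also assume $p>m$, since otherwise the assigned subspace is $\mathbb R^p$. Put $M=\mathbb E[\omega\Phi\Phi^\top]$.

*The error is nearly in the kernel of $M$.* Lemma B.4 gives $\mathbb E[\omega|f_g|]\le C\delta\alpha\Lambda^{-6}$. Split at $|f_g|=\Lambda\delta$, and use Lemma B.1(a) and $\alpha\ge1/n$. Then
$$g^\top Mg\le\Lambda\delta\,\mathbb E[\omega|f_g|]+C\delta^2e^{-c\Lambda}\le C\alpha\delta^2\Lambda^{-5}.\tag{4}$$

*The matrix $M$ has few small eigenvalues.* Our choice of $m$ gives $\Lambda^{-\kappa m/q}\le n^{-2}$. By Lemma B.1(c), every subspace $\mathcal V$ of dimension $m+1$ satisfies
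$$\operatorname{tr}(\Pi_{\mathcal V}M)=\mathbb E[\omega\|\Pi_{\mathcal V}\Phi\|^2]\ge\Lambda^{-2}(\alpha-Cn^{-2})\ge\frac{\alpha}{2\Lambda^2}.\tag{5}$$
So the $m+1$ smallest eigenvalues of $M$ sum to at least $\alpha/(2\Lambda^2)$.

*Both properties pass to $\widehat M$.* After truncation, each entry of $\omega\Phi\Phi^\top$ is bounded by $\log^4n$ and has variance at most $\alpha\log^8n$. By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$\|\widetilde M-M\|_{\max}\le\Lambda\sqrt{\alpha/n}\le\alpha\Lambda^{-5}/k.\tag{6}$$
The last step uses $\alpha\ge\Lambda^{12}k^2/n$. In particular $\alpha/2\le\widetilde\alpha\le2\alpha$, so (5) shows that $M$ is feasible in Step 2. Hence $\|\widehat M-M\|_{\max}\le2\alpha\Lambda^{-5}/k$. Since $\|g\|_1^2\le Ck\delta^2$, (4) gives
$$g^\top\widehat Mg\le C\alpha\delta^2\Lambda^{-5}.$$
The matrix $\widehat M$ is positive semidefinite, and its $(m+1)$st smallest eigenvalue is at least $c\alpha\Lambda^{-2}$. The squared distance from $g$ to the span of its bottom $m$ eigenvectors is therefore at most $C\delta^2\Lambda^{-3}\le\delta^2/(16\Lambda^2)$. ∎

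## C PROOF OF THEOREM 3.1

If the first term attains the minimum in $R$, follow the branches with $h>0$. Otherwise follow those with $h=0$.

The element $0\in\mathcal L_0$ is good. Suppose $\mathcal L_l$ has a good element, and fix the first one. By Lemma B.3, with probability $1-o(1)$ some iterate satisfies (3). Fix the first such iterate $t$ and apply Lemma B.5.

In the first alternative, the pool contains a function with error at most $C\Lambda^{13}R$.

In the second alternative, the projection of $g$ onto the relevant subspace has norm at most $2\delta$. So some net point $u$ satisfies $\|t-u-\theta^*\|\le\delta/(2\Lambda)$. Since $H_s(t-u)$ is a closest $s$-sparse vector to $t-u$,
$$\|H_s(t-u)-\theta^*\|\le2\|t-u-\theta^*\|\le\delta/\Lambda.$$
Thus $\mathcal L_{l+1}$ has a good element.

If a good element reaches level $L$, each of its iterates has
$$\mathrm{CE}(f_t)\le B\,\mathbb E|f_g|\le CB\Lambda^{-L}\le C/n.$$
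There are only $L+1$ levels. So with probability $1-o(1)$, the pool contains a function with error at most $C\Lambda^{13}R$. Lemma B.2 and $|\mathcal C|\le n^C$ now give
$$\mathrm{CE}(\widehat f)\le C\Lambda^{13}R+C\sqrt{\log n/n}\le n^\eta R.$$

It remains to give the SQ version. Truncate the features at $\log^2n$, and query the rescaled positive and negative parts of each required expectation.

- In Step 1, replace $v^i$ by the answers for $\mathbb E[\psi_h(f_{\theta^{(i)}}-Y)\Phi]$. Each coordinate has error at most $Cn^{-1/2}\log^2n$. Since $\|g\|_1\le2\Delta$, the regret bound again gives (3).
- In Step 2, each query has mean at most $\alpha$. Each entry then has error at most $C(\sqrt{\alpha/n}+1/n)\log^4n$, which gives (6).
- The means in (1) are obtained within $C/\sqrt n$.

The rest of the proof is unchanged. ∎

## D PROOF OF PROPOSITION 3.2

The $s$-sparse vectors in the unit ball have a $1/(Bn)$-net of log-cardinality at most $Ck\log n$. Some net point has coverage error at most $C/n$. Lemma B.2 proves the upper bound.

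For the lower bound, use Gaussian errors of unit variance whose $\tau$-quantile is zero. For $\beta\in\{0,1\}^k$, put $f^\beta=c_1n^{-1/2}\sum_{j\le k}\beta_j\phi_1(x_j)$. When $f^\beta$ is the true quantile,
$$\mathrm{CE}(f)\ge c\,\mathbb E\min\{|f-f^\beta|,1\}.$$
The expectation on the right is a metric.

For $k\ge8$, the Varshamov–Gilbert lemma gives at least $2^{k/8}$ vectors at pairwise Hamming distance at least $k/8$. By Lemma B.1(a) and the Paley–Zygmund inequality, the corresponding functions are $cc_1\sqrt{k/n}$-separated in this metric. The Kullback–Leibler divergences between their sample laws are at most $c_1^2k/2$. For small $c_1$, Fano's inequality gives the claim. For $k<8$, two hypotheses suffice. See Tsybakov (2009, Theorems 2.2 and 2.5). ∎

## E SUPPLEMENTARY LEMMAS FOR THEOREM 3.3

Set
$$\epsilon=n^{-\eta}R,\qquad w=\max\{\epsilon/\tau_*,\sqrt{\epsilon/B}\},\qquad a=\epsilon/w.$$
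Then $w\to0$, $a\le\tau_*$ and $a\le Bw$. Since $k\ge n^{1/3}$, we also have $R\le2k^2/n$ and $\epsilon\sqrt n\to\infty$.

For a $k$-subset $S$, put
$$Z_S=k^{-1/2}\sum_{j\in S}\phi_1(X_j),\qquad \zeta_S=\operatorname{sign}(Z_S)\,\mathbb 1\{w\le|Z_S|\le2w\}.$$
The variable $Z_S$ is symmetric and satisfies $|Z_S|\le\sqrt{3k}$. By the local central limit theorem, $\pi:=\mathbb P(\zeta_S\ne0)$ lies between $cw$ and $Cw$.

Under $P_S$, the design is uniform. Given $X$, choose one of the following intervals and draw $Y$ uniformly from it.

| Interval | Conditional probability |
|---|---|
| $I_-=[-2\sqrt k-1,\,-2\sqrt k]$ | $\tau-a\mathbb 1\{\zeta_S=1\}$ |
| $I_0=[-w,w]$ | $a\mathbb 1\{\zeta_S\ne0\}$ |
| $I_+=[2\sqrt k,\,2\sqrt k+1]$ | $1-\tau-a\mathbb 1\{\zeta_S=-1\}$ |

For each value of $\zeta_S$, we have $F(Z_S\mid X)=\tau$. The density is at most $\max\{1,a/(2w)\}\le B$. So Assumption 2.1 holds with $f_{\theta^*}(X)=Z_S$.

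Let $P_0$ be the product of the marginal laws of $X$ and $Y$. It does not depend on $S$. Define
$$\ell_S=\frac{dP_S}{dP_0}-1,\qquad \chi(S,S')=\mathbb E_0[\ell_S\ell_{S'}].$$

**Lemma E.1 (Correlations).** *We have $\chi\ge0$. For independent uniform $S$ and $S'$,*
$$\gamma_n:=\big(\mathbb E(n\chi)^D\big)^{1/D}\to0.$$

*Proof.* Let $O=S\cap S'$ and $J=|O|$. For each of the three intervals $I$, put $p_I(X)=P_S(Y\in I\mid X)$. Given $X_O$, this variable and its counterpart for $S'$ are independent and identically distributed. Hence
$$\chi=\sum_I\frac{\operatorname{Var}\mathbb E[p_I\mid X_O]}{\mathbb Ep_I}\le C\Big(\frac a\pi\operatorname{Var}\mathbb E\big[|\zeta_S|\,\big|\,X_O\big]+a^2\operatorname{Var}\mathbb E[\zeta_S\mid X_O]\Big).\tag{7}$$
Here we used $\mathbb 1\{\zeta_S=\pm1\}=(|\zeta_S|\pm\zeta_S)/2$ and $\mathbb Ep_{I_\pm}\ge\tau_*/2$. In particular, $0\le\chi\le C$.

Suppose $J\le k/2$. Put $W=k^{-1/2}\sum_{j\in O}\phi_1(X_j)$, and let $\varrho$ be the density of $Z_S-W$. It is even. By (2), its Fourier transform has modulus at most $(1+u^2/k)^{-\kappa k/2}$. For $k\ge4/\kappa$, this is at most $(1+\kappa u^2/4)^{-2}$, so $\|\varrho''\|_\infty\le C$.

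The two conditional expectations on the right of (7) are $g_+(W)$ and $g_-(W)$, where
$$g_\pm(x)=\int_w^{2w}\{\varrho(z-x)\pm\varrho(-z-x)\}\,dz.$$
The function $g_+$ is even and $|g_+''|\le Cw$. Thus $|g_+(x)-g_+(0)|\le Cwx^2$. Also $|g_-'|\le Cw^2$. Since $\mathbb EW^2=J/k$ and $\mathbb EW^4\le3J^2/k^2$, (7) gives
$$n\chi\le C\Big(\frac{n\epsilon}{k^2}J^2+\frac{n\epsilon^2w^2}{k}J\Big).$$
By the definitions of $\epsilon$, $w$ and $R$,
$$\frac{n\epsilon}{k^2}\le2n^{-\eta},\qquad \frac{n\epsilon^2w^2}{k}\le C\max\Big\{\frac{n\epsilon^4}{k},\frac{n\epsilon^3}{Bk}\Big\}\le Cn^{-3\eta}.$$
So $n\chi\le Cn^{-\eta}J^2$ whenever $J\le k/2$.

Finally, $d\ge k^2$ gives $\mathbb P(J\ge j)\le\binom kj(k/d)^j\le1/j!\le2^{1-j}$. Therefore
$$\gamma_n\le Cn^{-\eta}D^2+Cn\,2^{-k/(2D)}\to0.\qquad∎$$

**Lemma E.2 (Good coverage gives a test).** *Given $f$, let $\sigma(x)=1$ if $f(x)\ge0$, and $\sigma(x)=-1$ otherwise. Put*
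$$T_f=\sigma(X)\big(\mathbb 1\{Y\in I_+\}-\mathbb 1\{Y\in I_-\}-(1-2\tau)\big).$$
*Then $|T_f|\le2$, $\ \mathbb E_0T_f=0$ and $\mathbb E_ST_f\ge a\pi-4\,\mathrm{CE}(f)$, where the coverage error is computed under $P_S$.*

*Proof.* Under $P_S$, the bracket has conditional mean $a\zeta_S$. Its marginal mean is therefore zero, and under $P_0$ it is independent of $X$. This gives $\mathbb E_0T_f=0$.

Wherever $\sigma\zeta_S=-1$, at least half of $I_0$ lies between $f(X)$ and $Z_S$, so $|b_f|\ge a/2$. Hence
$$\mathbb E_ST_f=a\{\pi-2\,\mathbb P(\sigma\zeta_S=-1)\}\ge a\pi-4\,\mathrm{CE}(f).\qquad∎$$

## F PROOF OF THEOREM 3.3 AND COROLLARY 3.4

Choose $c_0$ so that $c_0\epsilon\le a\pi/8$. By Lemma E.2,
$$\mathrm{CE}(f)\le c_0\epsilon\quad\Longrightarrow\quad\mathbb E_ST_f\ge a\pi/2.\tag{8}$$
Recall that $a\pi\sqrt n\ge c\epsilon\sqrt n\to\infty$.

**Part (a).** Fix a query $\varphi$. Let $\mu_S$ and $\mu_0$ be its means, and put $v_S=\mu_S(1-\mu_S)$ and $v_0=\mu_0(1-\mu_0)$. Say that $\varphi$ *exposes* $S$ if
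$$|\mu_S-\mu_0|>\max\{1/n,\sqrt{v_S/n}\}.$$
In that case $v_0\le v_S+|\mu_S-\mu_0|<2n(\mu_S-\mu_0)^2$.

Let $\mathcal S$ be the collection of exposed sets with $\mu_S>\mu_0$, and suppose it is nonempty. Since $\operatorname{Var}_0\varphi\le v_0$, the Cauchy–Schwarz inequality gives
$$\sqrt{\frac{v_0}{2n}}<\mathbb E[\mu_S-\mu_0\mid S\in\mathcal S]\le\sqrt{v_0\,\mathbb E[\chi\mid S,S'\in\mathcal S]}.$$
By Hölder's inequality, $1/2\le\gamma_n\,\mathbb P(\mathcal S)^{-2/D}$. Lemma E.1 then gives $\mathbb P(\mathcal S)\le e^{-2D}$. The case $\mu_S<\mu_0$ is the same. So each query exposes at most a fraction $2e^{-2D}$ of the sets.

Fix the estimator's random seed and answer every query by its mean under $P_0$. This determines at most $e^D$ queries and an output $f$. Add the query $(2+T_f)/4$. The fraction of sets exposed by any of these queries is at most $2(e^D+1)e^{-2D}=o(1)$.

For $P_S$, use the oracle that returns the null mean whenever that answer is valid, and the true mean otherwise. For an unexposed $S$, the estimator outputs the same $f$. By (8), this $f$ has $\mathrm{CE}(f)>c_0\epsilon$, since otherwise the added query would expose $S$. Averaging over the seed and over $S$ proves (a).

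**Part (b).** The likelihood ratio of the $2n$ observations is
$$\sum_{I\subseteq\{1,\dots,2n\}}\ \operatorname*{ave}_S\prod_{i\in I}\ell_S(X^i,Y^i).$$
Under the null, these terms are mutually orthogonal. Those with $|I|>D$ are also orthogonal to $T$. The term indexed by $I$ has squared norm $\mathbb E\chi^{|I|}$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_1T-\mathbb E_0T|^2\le\operatorname{Var}_0T\sum_{j=1}^D\binom{2n}{j}\mathbb E\chi^j\le\operatorname{Var}_0T\sum_{j\ge1}(2\gamma_n)^j.$$
The last sum is $o(1)$.

**Part (c).** Run the estimator on the first $n$ observations, stopping at its time bound. Average $T_{\widehat f}$ over the other $n$, and reject the null if the average exceeds $a\pi/4$. Accept the null if the estimator returns no usable output. By Lemma E.2, (8) and Chebyshev's inequality, both error probabilities are $o(1)$. ∎

**Proof of Corollary 3.4.** The class of single components has $L_2$ metric entropy at most $Cu^{-1/r}$ at radius $u$ (see Mammen and van de Geer, 1997). Take a net inside this class, with $u=n^{-r/(2r+1)}$, and form all sums over at most $k$ covariates. Centered components are orthogonal, so some sum has coverage error at most $\sqrt k\,u$. The log-cardinality is at most $Ck(u^{-1/r}+\log d)$. Lemma B.2 gives error at most
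$$C\sqrt k\,n^{-r/(2r+1)}\le Cn^{3/14-2/5}=Cn^{-13/70}.$$

For the lower bound, take the laws $P_S$ with $B=\sqrt k$ and multiply $Y$ by $\sqrt k$. The density becomes at most one. Each active component becomes $\phi_1$, which belongs to the stated class for every $r\ge2$. Rescaling does not change coverage errors, and $R\ge n^{-1/7}$ for these parameters. Theorem 3.3(a) finishes the proof. ∎

## G RELATED WORKS

### G.1 Review of Additive and Sparse Quantile Regression

Sadhanala and Tibshirani (2019) analyze additive trend filtering for the mean. Zhang, Ritscher and Madrid Padilla (2023) treat quantiles in fixed and growing dimension, without sparsity. Belloni and Chernozhukov (2011) treat sparse linear quantiles, and Kato (2011) treats sparse additive ones. These quantile results bound the distance to the true function under a density lower bound. Under Assumption 2.1 alone, that function need not be identified, although coverage error remains well defined.

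### G.2 Review of Conditional Coverage

Feldman, Bates and Romano (2021) observe that minimizing the check loss can give poor conditional coverage. Kiyani et al. (2024) and Plassier et al. (2025) bound the squared coverage error by a multiple of $B$ times the excess check risk. The usual excess risk bound over an $\ell_1$ ball of radius $\sqrt s$ then gives the rate $\sqrt B\,(k/n)^{1/4}$ quoted in Section 1.1. Chen and Li (2026) weight the check loss by an estimated density. Their analysis assumes that this density is bounded above and below at the quantile.

### G.3 Review of Computation under Weak Noise Assumptions

Diakonikolas et al. (2021) give polynomial-time regression algorithms for Massart noise, where each response is exact with probability above one half. Their sample size is polynomial in the ambient dimension. Zhang, Shen and Awasthi (2020) learn sparse halfspaces when the noise rate is bounded away from one half. Both conditions make every covariate value informative. Assumption 2.1 allows the informative values to form a small unknown set, and the cost of finding that set produces the term $k^2/n$.
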